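\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fprod}[1]{\langle #1\rangle}
\newcommand{\alg}{\texttt{D-APDB}}
\DeclareMathOperator{\dom}{\mathbf{dom}}
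\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gap}{gap}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Analysis of Decentralized Primal-Dual Backtracking]
{A Short Convergence Proof for a Decentralized Accelerated Primal-Dual
Algorithm with Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the main theorem of Xu, Aybat and
G\"urb\"uzbalaban on \alg, a distributed primal-dual method with backtracking
for composite convex consensus problems with private conic constraints. The
theorem states that suboptimality, infeasibility and consensus violation of the
ergodic iterates are $\cO(1/K)$, and that the iterates converge to a
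primal-dual solution. We write an entire iteration, momentum included, as one
proximal step whose proximal term is a sum of two squares, and use that same
term as the potential function. A single inequality then gives all the claims,
with explicit constants and for the whole range of parameters. A few more lines
show that the agents need not know any bound on the optimal multipliers.
\end{abstract}

\maketitle

\section{Introduction}

When the data of an optimization problem belong to the nodes of a communication
network, the nodes have to agree on a solution through local computation and
messages to their neighbors. A general model for agents
$\cN\triangleq\{1,\ldots,N\}$ with private objectives and constraints is
\begin{equation}\label{eq:opt}
\varphi^*\triangleq\min_{x\in\reals^n}\ \sum_{i\in\cN}\varphi_i(x)
\quad\text{s.t.}\quad -g_i(x)\in\cK_i\quad\forall\, i\in\cN,
\end{equation}
where $\varphi_i\triangleq\phi_i+f_i$ with $\phi_i$ closed convex and $f_i$
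smooth convex, $\cK_i\subseteq\reals^{m_i}$ is a closed convex cone, and $g_i$
is smooth and $\cK_i$-convex. Safe step sizes for \eqref{eq:opt} depend on
Lipschitz constants that the agents seldom know, which makes a step-size search
attractive.

For centralized problems, Hamedani and Aybat~\cite{HA} extended the method of
Chambolle and Pock~\cite{CP} to nonbilinear couplings and equipped it with
backtracking; restarted variants are studied in~\cite{AW}. A similar momentum
term appears in the forward-reflected-backward method of Malitsky and
Tam~\cite{MT} and in its generalization by Morin, Banert and
Giselsson~\cite{MBG}. Over networks, line searches have been developed for
composite minimization~\cite{CKS} and for min-max problems~\cite{ADTT}.

For \eqref{eq:opt} itself, Xu, Aybat and G\"urb\"uzbalaban~\cite{XAG} proposed
\alg. Each node backtracks on its own, and then all nodes apply the largest
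contraction found in the network. The step that a node takes may therefore be
one that it has never tested, and the analyses above do not apply directly. The
main result of~\cite{XAG}, Theorem~2.6 there, gives an $\cO(1/K)$ ergodic rate
and convergence of the iterates. Its proof, the only one we know of, occupies
Sections~4--6 of that paper and passes through fourteen lemmas, theorems and
corollaries.

We derive the theorem from three short lemmas. The savings have three sources.
\begin{enumerate}
\item \emph{The potential is the proximal term.} The primal update and both dual
updates minimize one function, whose quadratic part $V_k$ absorbs all the
momentum. The one-step estimate is the growth inequality for this minimization,
and $V_k$ is a sum of squares by construction. This replaces the two eight-term
potentials of~\cite{XAG}, the parameter conditions that make them telescope,
and the separate lower bounds for each.
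\item \emph{Untested steps have a bounded cost.} The dual increments are bounded
in advance, since projections are nonexpansive. No preliminary theorem on
boundedness of the dual iterates is required.
\item \emph{The inequality for the rate also identifies the limit.} No limits
are taken in optimality conditions, and complementary slackness is not needed.
\end{enumerate}
The same proof shows that the dual bounds required in~\cite{XAG} can be dropped
(Theorem~\ref{thm:free}). For the centralized method this is due to~\cite{HA};
see also~\cite[Lemma~3.1]{AW}.

Several ingredients are borrowed. Potentials containing a momentum cross term
are used in \cite{CP,HA,MT}, and $V_k$ is a modification of the one
in~\cite{XAG}. The squared distance to a momentum-corrected iterate appears
in~\cite[Lemma~3.1]{MBG}, the closest precedent for our sum of squares. The
lower bound on the step sizes and the use of doubled multipliers to measure
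infeasibility are standard arguments, also used in~\cite{HA,XAG}. The passage
from a cluster point to a limit is the usual Fej\'er argument. All of these are
proved below, and only textbook convex analysis is assumed.

\medskip\noindent\textbf{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and
$\norm{v}_M^2\triangleq\fprod{Mv,v}$. For a closed convex set $S$, $\cP_S$ is the
projection onto $S$ and $d_S$ is the distance to $S$. The dual cone of $\cK$ is
$\cK^*$, and $\prox_{h}(x)$ is the minimizer of $h+\frac12\norm{\cdot-x}^2$.

\section{Assumptions and the Main Results}

\subsection{Assumptions}
The setting is that of \cite[Theorem~2.6]{XAG}.

\begin{assumption}\label{as:graph}
The network is a connected undirected graph $(\cN,\cE)$. Neighbors can exchange
vectors, and the network can compute the maximum of scalars held by its nodes.
\end{assumption}

\begin{assumption}\label{as:fg}
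For $i\in\cN$, $\phi_i$ is proper, closed and convex, and $\dom\phi_i$ is a
compact subset of $\{x:\norm{x}\le D_i\}$. The function $f_i$ is convex, and
$g_i$ is $\cK_i$-convex, i.e., $\fprod{\theta_i,g_i(\cdot)}$ is convex for all
$\theta_i\in\cK_i^*$. Both are differentiable on an open set containing
$\dom\phi_i$. On $\dom\phi_i$, $\nabla f_i$ is $L_{f_i}$-Lipschitz, the Jacobian
$\J g_i$ is $L_{g_i}$-Lipschitz, and $\norm{\J g_i}\le C_{g_i}$. Here
$L_{f_i},C_{g_i}>0$, and $L_{g_i}=0$ if $g_i$ is affine.
\end{assumption}

Let $\cN_i$ be the set of neighbors of $i$, and let $A\triangleq H\otimes I_n$,
where $H$ is the oriented edge-node incidence matrix. For
$\bx=[x_i]_{i\in\cN}$, we have $A\bx=0$ exactly when all $x_i$ agree; also
$\norm{A}^2\le\operatorname{tr}(H^\top H)=2|\cE|$. Put
$\phi(\bx)\triangleq\sum_i\phi_i(x_i)$, $f(\bx)\triangleq\sum_if_i(x_i)$,
$\varphi\triangleq\phi+f$, $G(\bx)\triangleq[g_i(x_i)]_{i\in\cN}$ and
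$\cK\triangleq\prod_i\cK_i$. The Lagrangian is
\[
\cL(\bx,\by)\triangleq\varphi(\bx)+\fprod{\theta,G(\bx)}+\fprod{\lambda,A\bx},
\qquad \by=(\theta,\lambda)\in\cK^*\times\reals^{n|\cE|}.
\]

\begin{assumption}\label{as:saddle}
Problem \eqref{eq:opt} has a primal-dual optimal pair $(x^*,\theta^*)$, with an
optimal multiplier $\lambda^*$ for $A\bx=0$. That is,
$\bx^*=[x^*]_{i\in\cN}$ and $\by^*=(\theta^*,\lambda^*)$ satisfy
\begin{equation}\label{eq:saddle}
\cL(\bx^*,\by)\le\varphi^*\le\cL(\bx,\by^*)
\qquad\forall\,\bx\in\dom\phi,\ \ \by\in\cK^*\times\reals^{n|\cE|}.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:B}
If $g_i$ is not affine, agent $i$ knows a number $B_i>0$ with
$B_i\ge2\norm{\theta_i^*}$.
\end{assumption}

For affine $g_i$ we set $B_i=\infty$ and read $L_{g_i}B_i$ as $0$. Let
$\cB_i\triangleq\{\theta_i:\norm{\theta_i}\le B_i\}$ and
$\cB\triangleq\prod_i\cB_i$.

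\subsection{Main Results}
At iteration $k$ of \alg, a trial step $\tau>0$ at node $i$ produces the pair
\begin{equation}\label{eq:trial}
\begin{aligned}
x&=\prox_{\tau\phi_i}\Big(x_i^k-\tau\big(\nabla f_i(x_i^k)+r_i^k\big)
-\tau_i^{k-1}(r_i^k-r_i^{k-1})\Big),\\
\theta&=\cP_{\cK_i^*\cap\cB_i}\big(\theta_i^k+\zeta_i\tau\, g_i(x)\big).
\end{aligned}
\end{equation}
For this pair, let
$\Lambda_i^k(x)\triangleq f_i(x)-f_i(x_i^k)-\fprod{\nabla f_i(x_i^k),x-x_i^k}\ge0$
and
\[
S_i^k(\tau)\triangleq2\Lambda_i^k(x)
+\frac{2\tau}{c_\alpha}\norm{\J g_i(x)^\top(\theta-\theta_i^k)}^2
+\frac{\tau}{c_\beta}\norm{(\J g_i(x)-\J g_i(x_i^k))^\top\theta_i^k}^2 .
\]
The step $\tau$ \emph{passes the test} if
\begin{equation}\label{eq:test}
S_i^k(\tau)\le\frac{1-\delta-c_i-c_\varsigma}{\tau}\norm{x-x_i^k}^2
+\frac{1-\delta}{\zeta_i\tau}\norm{\theta-\theta_i^k}^2,
\end{equation}
where $c_i\triangleq c_\alpha+c_\beta$ if $L_{g_i}>0$, and
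$c_i\triangleq c_\alpha$ otherwise. Algorithm~\ref{alg:main} is
\cite[Algorithm~1]{XAG} started at $\theta^0=0$, with the auxiliary sequences
$\alpha,\beta,\varsigma,\sigma$ used there replaced by their values.

\begin{algorithm}[ht]
\caption{\alg{} of Xu, Aybat and G\"urb\"uzbalaban}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $\delta,c_\alpha,c_\beta,c_\varsigma>0$ with
$c\triangleq c_\alpha+c_\beta+c_\varsigma<1-\delta$;\ \
$0<c_\gamma\le1/(2|\cE|)$;\ \ $\rho\in(0,1)$
\State \textbf{Inputs at node $i$:} $x_i^0\in\dom\phi_i$ and $\bar\tau_i,\zeta_i>0$
\State $x_i^{-1}\gets x_i^0$,\quad $\tau_i^{-1}\gets\bar\tau_i$,\quad
$\theta_i^0\gets0$,\quad $s_i^0,r_i^0,r_i^{-1}\gets0$,\quad
$\bar\tau\gets\max_i\bar\tau_i$
\For{$k=0,1,2,\ldots$, at every node $i\in\cN$}
\State $\tilde\tau_i^k\gets$ the first of
$\tau_i^{k-1},\rho\tau_i^{k-1},\rho^2\tau_i^{k-1},\ldots$ that passes \eqref{eq:test}
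\State $\eta^k\gets\max_{j\in\cN}\tau_j^{k-1}/\tilde\tau_j^k$,\quad
$\tau_i^k\gets\tau_i^{k-1}/\eta^k$,\quad
$\gamma^k\gets\frac{c_\gamma}{\bar\tau}
\big(\frac{2}{c_\alpha}+\frac{\eta^k}{c_\varsigma}\big)^{-1}$
\State $(x_i^{k+1},\theta_i^{k+1})\gets$ the pair \eqref{eq:trial} for $\tau=\tau_i^k$
\State $s_i^{k+1}\gets s_i^k+\gamma^k\big(x_i^k+\eta^k(x_i^k-x_i^{k-1})\big)$
\State $r_i^{k+1}\gets\J g_i(x_i^{k+1})^\top\theta_i^{k+1}
+\sum_{j\in\cN_i}(s_i^{k+1}-s_j^{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

Set $t_0=1$, $t_{k+1}=t_k/\eta^{k+1}$, $T_K\triangleq\sum_{k=0}^{K-1}t_k$ and
$\bar\bx^K\triangleq T_K^{-1}\sum_{k=0}^{K-1}t_k\bx^k$.

\begin{theorem}[{\cite[Theorem~2.6]{XAG}}]\label{thm:main}
Under Assumptions~\ref{as:graph}--\ref{as:B}, the following hold for every
choice of the inputs of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(i)] \textbf{Suboptimality:}
$\big|\sum_{i\in\cN}\varphi_i(\bar x_i^K)-\varphi^*\big|=\cO(1/K)$.
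\item[(ii)] \textbf{Infeasibility:}
$\sum_{i\in\cN}\norm{\theta_i^*}\,d_{-\cK_i}(g_i(\bar x_i^K))
+\norm{\lambda^*}\,\norm{A\bar\bx^K}=\cO(1/K)$.
\item[(iii)] \textbf{Convergence:} there is a primal-dual optimal pair
$(\hat x,\hat\theta)$ for \eqref{eq:opt} such that $x_i^k\to\hat x$ and
$\theta_i^k\to\hat\theta_i$ for all $i\in\cN$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:free}
Theorem~\ref{thm:main} remains true if any of the agents with nonaffine $g_i$
use $B_i=\infty$. In particular, with $B_i=\infty$ for all $i$ it holds under
Assumptions~\ref{as:graph}--\ref{as:saddle} alone.
\end{theorem}

Both are proved in Section~\ref{sec:proofs}. The constant in (i) and (ii) is
given in \eqref{eq:rate}--\eqref{eq:Gamma}.

\section{A Preliminary Technical Result}

Let $\lambda^k\triangleq A\bs^k$. The iterates
$\bz^k\triangleq(\bx^k,\by^k)=(\bx^k,\theta^k,\lambda^k)$ lie in the closed convex
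set $\cZ\triangleq\dom\phi\times(\cK^*\cap\cB)\times\reals^{n|\cE|}$, and
\begin{equation}\label{eq:lambda}
\lambda^{k+1}=\lambda^k+\gamma^kA\big(\bx^k+\eta^k(\bx^k-\bx^{k-1})\big),\qquad
\br^k=\J G(\bx^k)^\top\theta^k+A^\top\lambda^k .
\end{equation}
Put $t_{-1}\triangleq\eta^0$ and $\nu\triangleq\bar\tau/c_\gamma$. Since
$\eta^k\ge1$, the weights $t_k$ are nonincreasing, and for $k\geq0$,
\begin{equation}\label{eq:scaling}
t_{k-1}=\eta^kt_k,\qquad \tau_i^k=t_k\tau_i^0,\qquad
\frac{t_k}{\gamma^k}=\nu\Big(\frac{2t_k}{c_\alpha}+\frac{t_{k-1}}{c_\varsigma}\Big),
\qquad \tau_i^k\norm{A}^2\le\nu .
\end{equation}
Let $\bD[a_i,b,d]$ be the diagonal matrix with quadratic form
\[
\bz\mapsto\sum_{i\in\cN}\Big(\frac{a_i}{\tau_i^0}\norm{x_i}^2
+\frac{b}{\zeta_i\tau_i^0}\norm{\theta_i}^2\Big)+\nu d\,\norm{\lambda}^2 .
\]
By \eqref{eq:scaling},
$M_k\triangleq\bD[1,\,1,\,2t_k/c_\alpha+t_{k-1}/c_\varsigma]$ is $t_k$ times the
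diagonal matrix of inverse step sizes, and $M_{k+1}\preceq M_k$. We split it into
two positive definite parts, $M_k=P_k+Q_k$, where
\[
P_k\triangleq\bD\Big[c_i+\frac\delta2,\ \frac\delta2,\ \frac{t_{k-1}}{c_\varsigma}\Big],
\qquad
Q_k\triangleq\bD\Big[1-c_i-\frac\delta2,\ 1-\frac\delta2,\ \frac{2t_k}{c_\alpha}\Big].
\]

\begin{definition}
The \emph{momentum} is
$\be^k\triangleq t_{k-1}\big(\br^k-\br^{k-1},\ 0,\ -A(\bx^k-\bx^{k-1})\big)$, so that
$\be^0=0$. The \emph{potential} is
\begin{align}
V_k(\bz)&\triangleq\norm{\bz-\bz^k}_{Q_k}^2+\norm{\bz-\bz^k+P_k^{-1}\be^k}_{P_k}^2
\label{eq:V1}\\
&=\norm{\bz-\bz^k}_{M_k}^2+2\fprod{\be^k,\bz-\bz^k}+\norm{\be^k}_{P_k^{-1}}^2 .
\label{eq:V2}
\end{align}
We also write $\gap(\bz',\bz)\triangleq\cL(\bx',\by)-\cL(\bx,\by')$ for
$\bz,\bz'\in\cZ$, and
\[
\Lambda^k\triangleq\sum_{i\in\cN}\Lambda_i^k(x_i^{k+1}),\qquad
\varepsilon_k\triangleq\norm{\be^{k+1}}_{P_{k+1}^{-1}}^2+2t_k\Lambda^k .
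\]
\end{definition}

\begin{lemma}[One step]\label{lem:step}
For all $k\ge0$ and $\bz\in\cZ$,
\[
2t_k\gap(\bz^{k+1},\bz)\le V_k(\bz)-V_{k+1}(\bz)
-\norm{\bz^{k+1}-\bz^k}_{Q_k}^2+\varepsilon_k .
\]
\end{lemma}

\begin{proof}
Consider the convex function
\[
\psi(\bz)\triangleq\phi(\bx)+\fprod{\nabla f(\bx^k)+\br^k,\bx}
-\fprod{G(\bx^{k+1}),\theta}-\fprod{A\bx^k,\lambda}.
\]
By \eqref{eq:V2} and \eqref{eq:scaling}, the minimization of $2t_k\psi+V_k$ over
$\cZ$ separates into the $x_i$- and $\theta_i$-updates \eqref{eq:trial} with
$\tau=\tau_i^k$ and the $\lambda$-update \eqref{eq:lambda}. Its minimizer is thus
$\bz^{k+1}$. Since $2t_k\psi+V_k-\norm{\cdot}^2_{M_k}$ is convex,
\begin{equation}\label{eq:growth}
2t_k\big(\psi(\bz^{k+1})-\psi(\bz)\big)
\le V_k(\bz)-V_k(\bz^{k+1})-\norm{\bz-\bz^{k+1}}_{M_k}^2 .
\end{equation}
The gradient inequalities for $f$ at $\bx^k$ and for
$\fprod{\theta^{k+1},G(\cdot)}+\fprod{\lambda^{k+1},A\,\cdot\,}$ at $\bx^{k+1}$ give
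the first line below, and the second is the definition of $\cL$:
\begin{align*}
\cL(\bx^{k+1},\by^{k+1})-\cL(\bx,\by^{k+1})
&\le\phi(\bx^{k+1})-\phi(\bx)+\fprod{\nabla f(\bx^k)+\br^{k+1},\bx^{k+1}-\bx}+\Lambda^k,\\
\cL(\bx^{k+1},\by)-\cL(\bx^{k+1},\by^{k+1})
&=-\fprod{G(\bx^{k+1}),\theta^{k+1}-\theta}-\fprod{A\bx^{k+1},\lambda^{k+1}-\lambda}.
\end{align*}
Their sum, multiplied by $2t_k$, reads
\[
2t_k\gap(\bz^{k+1},\bz)\le2t_k\big(\psi(\bz^{k+1})-\psi(\bz)\big)
-2\fprod{\be^{k+1},\bz-\bz^{k+1}}+2t_k\Lambda^k .
\]
Insert \eqref{eq:growth}. The claim follows because
$V_k(\bz^{k+1})\ge\norm{\bz^{k+1}-\bz^k}^2_{Q_k}$ by \eqref{eq:V1}, while
$M_k\succeq M_{k+1}$ and \eqref{eq:V2} give
\[
\norm{\bz-\bz^{k+1}}_{M_k}^2+2\fprod{\be^{k+1},\bz-\bz^{k+1}}
\ge V_{k+1}(\bz)-\norm{\be^{k+1}}^2_{P_{k+1}^{-1}}.\qedhere
\]
\end{proof}

\section{Parameter Choices}

We first check that the search is well defined, and then that the test controls
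$\varepsilon_k$. By Assumption~\ref{as:fg} and $\norm{\theta_i^k}\le B_i$, every
trial pair \eqref{eq:trial} satisfies
\begin{equation}\label{eq:S}
S_i^k(\tau)\le\Big(L_{f_i}+\frac{\tau L_{g_i}^2B_i^2}{c_\beta}\Big)\norm{x-x_i^k}^2
+\frac{2\tau C_{g_i}^2}{c_\alpha}\norm{\theta-\theta_i^k}^2 .
\end{equation}
Let $\hat\tau_i>0$ be the largest $\tau$ with
$L_{f_i}\tau+L_{g_i}^2B_i^2\tau^2/c_\beta\le1-\delta-c$ and
$2\zeta_iC_{g_i}^2\tau^2\le c_\alpha(1-\delta)$. Define
$\hat t\triangleq\min\{1,\rho\min_i\hat\tau_i/\bar\tau_i\}$ and
$\cI\triangleq\{k\geq0:\eta^k>1\}$.

\begin{lemma}\label{lem:search}
Every search terminates, and $t_k\ge\tau_i^k/\bar\tau_i\ge\hat t$ for all
$i\in\cN$ and $k\ge0$. The set $\cI$ is finite, and $\sum_{k\in\cI}t_k\le1/(1-\rho)$.
\end{lemma}

\begin{proof}
By \eqref{eq:S}, every $\tau\le\hat\tau_i$ passes the test. The ratio
$\tau_i^k/\bar\tau_i=t_k/\eta^0$ is the same at all nodes, equals $1$ for $k=-1$,
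and changes only when $k\in\cI$. In that case a node $j$ attaining the maximum
$\eta^k$ has rejected $\tau_j^k/\rho$, so
$\tau_j^k/\bar\tau_j>\rho\hat\tau_j/\bar\tau_j\ge\hat t$. The last two claims follow
since $t_0=1$ and $t_k\le\rho t_{k-1}$ for $k\in\cI$.
\end{proof}

We have $\norm{x_i^{k+1}-x_i^k}\le2D_i$ and, as projections are nonexpansive,
\[
\norm{\theta_i^{k+1}-\theta_i^k}\le\Theta_i\triangleq
\min\Big\{2B_i,\ \zeta_i\bar\tau_i\max_{x\in\dom\phi_i}\norm{g_i(x)}\Big\}<\infty .
\]
Hence, whether or not $\tau_i^k$ was tested, \eqref{eq:S} gives
\begin{equation}\label{eq:Sbar}
\sum_{i\in\cN}S_i^k(\tau_i^k)\le\bar S\triangleq\sum_{i\in\cN}
\Big[4D_i^2\Big(L_{f_i}+\frac{\bar\tau_iL_{g_i}^2B_i^2}{c_\beta}\Big)
+\frac{2\bar\tau_iC_{g_i}^2\Theta_i^2}{c_\alpha}\Big].
\end{equation}
Put $\xi_k\triangleq t_k\bar S$ for $k\in\cI$ and $\xi_k\triangleq0$ otherwise. Then
$\Xi\triangleq\sum_{k\ge0}\xi_k\le\bar S/(1-\rho)$.

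\begin{lemma}\label{lem:test}
For all $k\ge0$,
$\ \varepsilon_k\le(1-\frac\delta2)\norm{\bz^{k+1}-\bz^k}_{Q_k}^2+\xi_k$.
\end{lemma}

\begin{proof}
Let $\Delta$ denote the increment from $k$ to $k+1$. By definition,
\[
\frac{\varepsilon_k}{t_k}=2\Lambda^k
+\sum_{i\in\cN}\frac{\tau_i^k\norm{\Delta r_i}^2}{c_i+\delta/2}
+\frac{c_\varsigma}{\nu}\norm{A\Delta\bx}^2 .
\]
Apply the Cauchy--Schwarz inequality
$\norm{\sum_\ell v_\ell}^2/\sum_\ell w_\ell\le\sum_\ell\norm{v_\ell}^2/w_\ell$ to
\[
\Delta r_i=\J g_i(x_i^{k+1})^\top\Delta\theta_i
+\big(\J g_i(x_i^{k+1})-\J g_i(x_i^k)\big)^\top\theta_i^k+(A^\top\Delta\lambda)_i
\]
with weights $c_\alpha/2$, $c_\beta$ and $(c_\alpha+\delta)/2$. If $L_{g_i}=0$, the
middle term vanishes and we omit its weight, so the weights always add up to
$c_i+\delta/2$. Using $\max_i\tau_i^k\norm{A}^2\le\nu$ on the two terms that
contain $A$, we get
\[
\frac{\varepsilon_k}{t_k}\le\sum_{i\in\cN}\Big(S_i^k(\tau_i^k)
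+\frac{c_\varsigma}{\tau_i^k}\norm{\Delta x_i}^2\Big)
+\frac{2\nu}{c_\alpha+\delta}\norm{\Delta\lambda}^2 .
\]
If $k\notin\cI$, then $\tau_i^k=\tilde\tau_i^k$ satisfies \eqref{eq:test} for every
$i$. If $k\in\cI$, we use \eqref{eq:Sbar} and $c_\varsigma<1-c_i-\delta$. In both
cases
\[
\varepsilon_k\le\norm{\Delta\bz}_W^2+\xi_k,\qquad
W\triangleq\bD\Big[1-c_i-\delta,\ 1-\delta,\ \frac{2t_k}{c_\alpha+\delta}\Big].
\]
Finally, $W\preceq(1-\frac\delta2)Q_k$. For the first two entries this is
$q-\frac\delta2\le(1-\frac\delta2)q$ for $q\le1$. For the third,
$c_\alpha/(c_\alpha+\delta)\le1-\delta$ because $c_\alpha+\delta<1$.
\end{proof}

\section{Convergence Guarantees and the Proof of the Main Results}\label{sec:proofs}

Lemmas~\ref{lem:step} and~\ref{lem:test} give, for all $k\ge0$ and $\bz\in\cZ$,
\begin{equation}\label{eq:key}
2t_k\gap(\bz^{k+1},\bz)+\frac\delta2\norm{\bz^{k+1}-\bz^k}_{Q_k}^2
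\le V_k(\bz)-V_{k+1}(\bz)+\xi_k .
\end{equation}
To pass from gaps to errors, fix finite radii $R_0\ge2\norm{\lambda^*}$ and
$R_i\in[2\norm{\theta_i^*},B_i]$ for $i\in\cN$. Let
\begin{align*}
\cY_R&\triangleq\{(\theta,\lambda):\ \theta\in\cK^*,\ \
\norm{\theta_i}\le R_i\ \ \forall\, i\in\cN,\ \ \norm{\lambda}\le R_0\},\\
v_R(\bx)&\triangleq\sum_{i\in\cN}R_i\,d_{-\cK_i}(g_i(x_i))+R_0\norm{A\bx}.
\end{align*}
By Moreau's decomposition, $d_{-\cK_i}(w)$ is the maximum of $\fprod{\theta_i,w}$
over $\theta_i\in\cK_i^*$ with $\norm{\theta_i}\le1$. Hence
$\max_{\by\in\cY_R}\cL(\bx,\by)=\varphi(\bx)+v_R(\bx)$. Since $2\by^*\in\cY_R$,
\eqref{eq:saddle} yields $\varphi^*\le\varphi(\bx)+\frac12v_R(\bx)$. Therefore
\begin{equation}\label{eq:penalty}
\max\Big\{|\varphi(\bx)-\varphi^*|,\ \tfrac12v_R(\bx)\Big\}
\le\max_{\by\in\cY_R}\cL(\bx,\by)-\varphi^*\qquad\forall\,\bx\in\dom\phi .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i) and (ii)]
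We show that, for all $K\ge1$,
\begin{equation}\label{eq:rate}
\max\Big\{|\varphi(\bar\bx^K)-\varphi^*|,\ \tfrac12v_R(\bar\bx^K)\Big\}
\le\frac{\Gamma+\omega}{T_K}\le\frac{\Gamma+\omega}{\hat t\,K},
\end{equation}
where
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma&\triangleq\sum_{i\in\cN}\Big(\frac{\norm{x^*-x_i^0}^2}{2\tau_i^0}
+\frac{R_i^2}{2\zeta_i\tau_i^0}\Big)+\frac{R_0^2}{2\gamma^0}+\frac\Xi2,\\
\omega&\triangleq\sup\big\{\cL(\bx^0,\by)-\cL(\bx,\by):\ \bx\in\dom\phi,\ \by\in\cY_R\big\}.
\end{aligned}
\end{equation}
Here $\omega<\infty$ by compactness and lower semicontinuity of $\phi$. The
choice $R_0=2\norm{\lambda^*}$, $R_i=2\norm{\theta_i^*}$ then gives (i) and (ii).

Fix $\by\in\cY_R$ and sum \eqref{eq:key} with $\bz=(\bx^*,\by)$. Since
$\cL(\bx^*,\by^{k+1})\le\varphi^*$ and $V_K\ge0$,
\[
\sum_{k=0}^{K-1}t_k\big(\cL(\bx^{k+1},\by)-\varphi^*\big)
\le\tfrac12\norm{\bz-\bz^0}_{M_0}^2+\tfrac12\Xi\le\Gamma .
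\]
Let $\ell_k\triangleq\cL(\bx^k,\by)-\min_{\bx}\cL(\bx,\by)\ge0$. Replacing
$\bx^{k+1}$ by $\bx^k$ changes the left side by
\[
\sum_{k=0}^{K-1}t_k(\ell_k-\ell_{k+1})
\le\sum_{k=0}^{K-1}(t_k\ell_k-t_{k+1}\ell_{k+1})\le\ell_0\le\omega .
\]
By Jensen's inequality, $\cL(\bar\bx^K,\by)-\varphi^*\le(\Gamma+\omega)/T_K$. Now
\eqref{eq:penalty} and $t_k\ge\hat t$ give \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(iii)]
As $\cI$ is finite, for large $k$ we have $\xi_k=0$, and $t_k$, $P_k$, $Q_k$ and
$M_k=M$ are constant. Take $\bz=\bz^*\triangleq(\bx^*,\by^*)$ in \eqref{eq:key}.
The gap is nonnegative by \eqref{eq:saddle}, so $V_k(\bz^*)\geq0$ is eventually
nonincreasing and $\bz^{k+1}-\bz^k\to0$. Then $\{\bz^k\}$ is bounded by
\eqref{eq:V1}, and $\be^k\to0$ by Lemma~\ref{lem:test}.

Let $\bz^{k_j}\to\hat\bz=(\hat\bx,\hat\by)\in\cZ$ along a subsequence. For every
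$\bz\in\cZ$, both $V_{k_j}(\bz)$ and $V_{k_j+1}(\bz)$ tend to
$\norm{\bz-\hat\bz}_M^2$. Since $\gap(\cdot,\bz)$ is lower semicontinuous,
\eqref{eq:key} gives
\begin{equation}\label{eq:limit}
\gap(\hat\bz,\bz)\le0\qquad\forall\,\bz\in\cZ .
\end{equation}
In particular $\gap(\bz^{k+1},\hat\bz)=-\gap(\hat\bz,\bz^{k+1})\ge0$. By
\eqref{eq:key}, $V_k(\hat\bz)$ is eventually nonincreasing, and it tends to $0$
along $\{k_j\}$. Thus $V_k(\hat\bz)\to0$, and $\bz^k\to\hat\bz$ by \eqref{eq:V1}.

It remains to see that the limit solves \eqref{eq:opt}. Choose all radii
positive. By \eqref{eq:limit}, $\cL(\hat\bx,\by)\le\cL(\bx^*,\hat\by)\le\varphi^*$
for $\by\in\cY_R$. So \eqref{eq:penalty} gives $v_R(\hat\bx)=0$ and
$\varphi(\hat\bx)=\varphi^*$; that is, all blocks of $\hat\bx$ equal one optimal
solution $\hat x$. Likewise $\varphi^*\le\cL(\hat\bx,\by^*)\le\cL(\bx,\hat\by)$ for
all $\bx$. Taking all $x_i=x$, we obtain
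$\varphi^*\le\inf_x\sum_i\big(\varphi_i(x)+\fprod{\hat\theta_i,g_i(x)}\big)$, so
$\hat\theta\in\cK^*$ is dual optimal.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The extension rests on the
geometric decay of the weights $t_k$ along the untested iterations.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Finiteness of $B_i$ entered only through \eqref{eq:S}, which also holds with
$\norm{\theta_i^k}$ in place of $B_i$. Hence every search still terminates. The
$\theta$-block of $Q_k$ does not depend on $k$, so \eqref{eq:V1} and the
derivation of \eqref{eq:Sbar} give constants $C',C$, independent of $k$, with
\[
\sum_{i\in\cN}S_i^k(\tau_i^k)\le C'\big(1+\norm{\theta^k}^2\big)\le C\big(1+V_k(\bz^*)\big).
\]
Thus Lemma~\ref{lem:test} and \eqref{eq:key} hold with
$\xi_k=Ct_k(1+V_k(\bz^*))$ for $k\in\cI$. Taking $\bz=\bz^*$, we see that
$1+V_k(\bz^*)$ grows by a factor of at most $1+Ct_k$ when $k\in\cI$, and does not
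grow otherwise. The bound $\sum_{k\in\cI}t_k\le1/(1-\rho)$ uses only
$t_k\le\rho t_{k-1}$ on $\cI$, so it is valid even if $\cI$ is infinite. Therefore
\[
1+V_k(\bz^*)\le\big(1+V_0(\bz^*)\big)\exp\big(C/(1-\rho)\big)\qquad\forall\,k\ge0,
\]
and $\norm{\theta^k}\le\hat B$ for some finite $\hat B$ and all $k$. With
$\hat B$ in place of $B_i$ in \eqref{eq:S}, $\hat\tau_i$ and $\bar S$, the proof of
Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\begin{remark}[Constants and cost]
For the smallest radii, the terms of $\Gamma$ other than $\Xi/2$ are those of
\cite[Corollary~6.7]{XAG}. Under Assumption~\ref{as:B}, $\Gamma$ is bounded by the
data alone, because $\Xi\le\bar S/(1-\rho)$, $\tau_i^0\ge\hat t\bar\tau_i$ and
$\eta^0\le1/\hat t$. The term $\omega$ disappears if one averages $\bx^{k+1}$
instead of $\bx^k$. For the average in Theorem~\ref{thm:main} some such term is
necessary: if $f_i=g_i=0$, $\phi_i(x)=\mu|x|$ on $[-1,1]$ and $x_i^0=1$, the error
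at $K=1$ is $N\mu$, while $\Gamma$ does not depend on $\mu>0$.

Since $\prod_k\eta^k\le1/\hat t$, both $|\cI|$ and the total number of steps that a
node rejects are at most $\log_{1/\rho}(1/\hat t)$. So $K$ iterations cost each
node at most $K+2\log_{1/\rho}(1/\hat t)$ evaluations of \eqref{eq:trial}. The
analogous centralized count is in~\cite[Lemma~3.3]{AW}.
\end{remark}

\begin{remark}[Zero multipliers]
With positive radii, \eqref{eq:rate} shows that every
$d_{-\cK_i}(g_i(\bar x_i^K))$ and $\norm{A\bar\bx^K}$ is $\cO(1/K)$, even if its
multiplier vanishes. The case $g_i=0$ thus gives \cite[Theorem~2.7]{XAG} on
\texttt{D-APDB0}, under Assumption~\ref{as:saddle}.

The condition $B_i>0$ is implicit in~\cite{XAG}. We did not use it for (i) and
(ii), but (iii) is false without it. Indeed, let $f_i=0$, let $\phi_i$ be the
indicator of $[-2,2]$, and take $g_i(x)=x^2-1$, $\cK_i=\reals_+$ and
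$B_i=\theta_i^*=0$. Iterates started at the infeasible point $x_i^0=2$ never move.
\end{remark}

\section{Conclusion}

The rate and the convergence of \alg{} both follow from inequality
\eqref{eq:key}, which combines one proximal step with one application of
Cauchy--Schwarz to the backtracking test. The argument also reduces what the
agents need to know. No dual bound is required, and the condition on $c_\gamma$
was used only through $c_\gamma\norm{A}^2\le1$. As $\norm{A}^2$ is at most twice
the maximum degree, a valid $c_\gamma$ can be found by a single max-consensus,
without counting the edges of the network.

\end{document}
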